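# DIMENSION-FREE COMPLEXITY OF DECOMPOSITION METHODS FOR MONOTONE INCLUSIONS WITH UNIFORMLY CONTINUOUS COUPLING AND AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

Solodov's hybrid proximal decomposition method converges linearly under an error bound when the single-valued part of the operator is Lipschitz-continuous. We determine what can be achieved when the dependence of this part on the other block has only a given concave modulus of continuity. We allow every randomized method that, in each round, learns a fixed number of block subproblems completely. In unrestricted dimension, and outside the weakly coupled regime, we find the optimal number of rounds up to absolute constants. In this setting a linear rate is possible if and only if the modulus is Lipschitz. For a Hölder exponent $\nu\in(0,1)$, reaching distance $\varepsilon$ from the solution set takes order $\varepsilon^{-2(1-\nu)/(1+\nu)}$ rounds. The hard instances are least-squares problems over a convex set known to the method. We also show that Solodov's method itself, with exact implicit steps in both blocks and backtracking, has worst-case order $\varepsilon^{-2(1-\nu)/\nu}$. A single finite-dimensional problem forces this many iterations for all stepsizes that pass its relative error test.

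*Keywords:* Maximal monotone operator; Decomposition; Lower complexity bound; Modulus of continuity; Error bound; Randomized method

## 1 INTRODUCTION

Let $X$ and $Y$ be Euclidean spaces and put $Z=X\times Y$. We study the problem

$$\text{Find } z=(x,y)\in Z \text{ such that } 0\in T(z):=F(x,y)\times\big(G(x,y)+H(y)\big), \tag{1}$$

where $F$ and $H$ are set-valued, $G$ is single-valued and continuous, and $T$ is maximal monotone. Its solution set is denoted by $Z^*$. A decomposition method solves (1) through subproblems in which either $x$ or $y$ is frozen. The model case is

$$\text{minimize}\quad f_1(x)+f_2(Ax), \tag{2}$$

with convex $f_1,f_2$ and linear $A$, treated by Chen and Teboulle [3]. Tseng [20] extended their scheme to variational inequalities. Solodov [17] used the framework of Ref. [18] to obtain the hybrid proximal decomposition method (HPDM) for (1).

Theorem 2.1 of Ref. [17] states that HPDM converges linearly if $G$ and the splitting terms are Lipschitz-continuous and $T$ satisfies an error bound. Remark 2.1 there mentions the case of a merely continuous $G$ without working it out. We ask how much of the linear rate survives in that case, for HPDM and for any method that might replace it.

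Two features of HPDM determine how this question should be posed. First, HPDM can treat $G(x,\cdot)$ implicitly and assumes no continuity of $F$. The relevant quantity is therefore the one-sided modulus $\omega$ in

$$\|G(x,y)-G(x',y)\|\le\omega(\|x-x'\|)\qquad\forall x,x'\in X,\ y\in Y. \tag{3}$$

Second, its splitting term is an arbitrary continuous monotone map, which may be chosen anew after inspecting $G(x^k,\cdot)$ and $H$. A lower bound for operator evaluations, or even for block resolvents, does not cover this freedom. We therefore give the method the whole mappings $F(\cdot,y)$ and $G(x,\cdot)$, which we call *slices*, and count only the rounds in which new slices are requested.

Let $c$ be the error bound constant and let $R$ bound the initial distance to $Z^*$. For concave $\omega$ and $r>0$, define

$$c\,s(r)\,\omega(s(r))=r^2,\qquad \kappa(r)=\frac{r^2}{s(r)^2},\qquad \Phi(\varepsilon)=\int_\varepsilon^R\kappa(r)\,\frac{dr}{r}. \tag{4}$$

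Suppose that $c\,\omega(R)\ge R$, which excludes weak coupling, and that $\varepsilon\le R/2$. Our main result, Theorem 2.1, says that in unrestricted dimension the optimal number of rounds for reaching distance $\varepsilon$ is $\Phi(\varepsilon)$, up to absolute constants. The lower bound allows randomization and any fixed number of slices per round. It implies that the Lipschitz modulus cannot be weakened at all, even by a logarithmic factor, if a dimension-free linear rate is to be kept.

Theorem 3.1 concerns HPDM with exact implicit steps and a Hölder modulus. It gives the exact worst-case exponent under backtracking, and shows that no stepsizes accepted by the relative error test improve it. This exponent is strictly worse than the optimal one.

To see the difficulty in the lower bound, consider the following case of (2):

$$\text{minimize}\quad \tfrac12\|x-b\|^2+\tfrac12\|Ax\|^2\quad\text{subject to}\quad x\in K. \tag{5}$$

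For a nonempty closed convex set $K$, it has the form (1) with

$$F(x,y)=x-b+A^\top y+N_K(x),\qquad G(x,y)=y-AP_K(x),\qquad H=0. \tag{6}$$

Condition (3) says that $A$ has modulus $\omega$ on $K$. If $K$ is a ball of radius $R$, then $\|A\|\le\omega(2R)/(2R)$, and we are back in the Lipschitz case. So $K$ has to be adapted to $A$. But the first slice discloses $K$, and the usual device of hiding the instance by a rotation fails. We construct one set $K$ that is adapted to a large family of matrices at once. The matrices are indexed by the paths of a tree whose nodes carry nearly orthogonal vectors. After a small Gaussian perturbation, a method can advance along the true path by only one level per round.

Several ingredients come from earlier work. Tridiagonal hard instances are classical. Lower bounds for linear equations and for saddle problems with Lipschitz coupling are given in Refs. [9,11,14,22]. The closest is Ref. [22], which covers a span-based class of methods with proximal steps in each block. Lower bounds for Hölder-smooth minimization [5] use local oracles, and one slice would solve their instances. Knowledge of the feasible sets can matter: for games on simplices, the usual $1/\varepsilon$ count of matrix–vector products can be beaten [6], and lower bounds for those particular sets appear in Refs. [7,21]. The use of Gaussian noise to limit the information in exact matrix–vector products is due to Simchowitz, El Alaoui and Recht [16]; see also Ref. [15]. We adapt it to a path in a known tree. We know of no earlier lower bound for non-Lipschitz coupling that applies to methods with access to slices.

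Our upper bounds use known ideas. Rates for Hölder operators are given in Refs. [4,12,19,23], with Ref. [19] covering the strongly monotone case. Trading a lack of smoothness for an absolute error is the device of Ref. [13]. A one-sided Lipschitz condition appears in Ref. [10].

Our notation is as follows. For a closed convex set $K$, $P_K$ is the projection onto $K$ and $N_K$ is its normal cone mapping. Vector norms are Euclidean and matrix norms are spectral. We identify $X$ and $Y$ with the subspaces $X\times\{0\}$ and $\{0\}\times Y$ of $Z$. The Kullback–Leibler divergence is written $\mathrm{KL}(\cdot\|\cdot)$.

## 2 THE GENERAL COMPLEXITY BOUND

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. Then $\omega(s)/s$ is nonincreasing. Since $\kappa(r)=c\,\omega(s(r))/s(r)$ and $r^2\kappa(r)=c^2\omega(s(r))^2$, we have that

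$$\kappa(r)\ \text{is nonincreasing},\qquad r^2\kappa(r)\ \text{is nondecreasing}. \tag{7}$$

If $c\,\omega(R)\ge R$, then $s(R)\le R$, and so $\kappa\ge1$ on $(0,R]$.

For $c,R>0$, let $\mathcal P(\omega,c,R)$ consist of all problems (1), in all dimensions and with a starting point $z^0$, that satisfy the following conditions.

- **(A1)** $G:Z\to Y$ is continuous.
- **(A2)** $H$ is maximal monotone on $Y$.
- **(A3)** $F\times G$ is maximal monotone on $Z$.
- **(A4)** $\operatorname{dom}H$ lies in the relative interior of the projection of $\operatorname{dom}F$ onto $Y$.
- **(B1)** $G(x,\cdot)$ is monotone for every $x$, and (3) holds.
- **(B2)** $Z^*\ne\emptyset$ and $\operatorname{dist}(z^0,Z^*)\le R$.
- **(B3)** $\operatorname{dist}(z,Z^*)\le c\|v\|$ whenever $v\in T(z)$ and $\|v\|\le R/c$.

Conditions (A1)–(A4) are those of Ref. [17]. They imply that $T$ is maximal monotone, and that so is $F(\cdot,y)$ for each $y\in\operatorname{dom}H$; see Ref. [17, Section 2] and Ref. [20, Lemma 2.1]. Condition (B3) is the error bound (19) of Ref. [17], with constants $c$ and $R/c$.

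A *decomposition method of width $p$* knows $X,Y,H,z^0,\omega,c$ and $R$. In each round it names at most $p$ points $(x,y)\in Z$ and receives the slices $F(\cdot,y)$ and $G(x,\cdot)$ for each of them. Its queries and output are arbitrary measurable functions of a random seed and of the previous answers. Let $N_p(\varepsilon)$ be the least number of rounds in which some such method, on every problem in $\mathcal P(\omega,c,R)$, outputs a point within distance $\varepsilon$ of $Z^*$ with probability at least $1/2$.

The following method attains the optimal order. It takes HPDM steps on a regularized problem, omits the relative error test, and restarts from an average.

**ALGORITHM 2.1** *Set $\bar z=(\bar x,\bar y):=z^0$, $r:=R$ and $\mu:=1/(4c)$.*

`Parameters`. *If $r\le\varepsilon$, output $\bar z$. Otherwise put $s=s(r/8)$, $\alpha=s/\omega(s)$, $\bar k=\lceil64\kappa(r/8)\rceil$ and $z^1=\bar z$.*

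`Decomposition Steps`. *For $k=1,\dots,\bar k$, find $\hat y^k$ and then $\hat x^k$ from*

$$\begin{aligned} y^k&\in\hat y^k+\alpha\big(G(x^k,\hat y^k)+H(\hat y^k)+\mu(\hat y^k-\bar y)\big),\\ x^k&\in\hat x^k+\alpha\big(F(\hat x^k,\hat y^k)+\mu(\hat x^k-\bar x)\big), \end{aligned}$$

*and put*

$$x^{k+1}=\hat x^k,\qquad y^{k+1}=\hat y^k-\alpha\big(G(\hat x^k,\hat y^k)-G(x^k,\hat y^k)\big).$$

`Restart`. *Replace $\bar z$ by the average of the points $\hat z^k=(\hat x^k,\hat y^k)$, halve $r$, and return to* `Parameters`.

Both subproblems evaluate resolvents of maximal monotone operators, so the steps are well defined. The slice $G(\hat x^k,\cdot)$ is reused in step $k+1$, and $y^{\bar k+1}$ need not be computed. Each step therefore costs two rounds of width one.

**THEOREM 2.1** *Let $\omega$ be a modulus, and suppose that $c\,\omega(R)\ge R$ and $0<\varepsilon\le R/2$. Then, for every integer $p\ge1$,*

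$$\frac{\Phi(\varepsilon)}{5000}-1\ \le\ N_p(\varepsilon)\ \le\ 10^5\,\Phi(\varepsilon).$$

*Algorithm 2.1 attains the upper bound. The lower bound holds already for the problems (5)–(6), with the operator scaled by $1/c$, even if $K$ and $b$ are disclosed in advance.*

We prepare the lower bound with three lemmas. The first builds a tridiagonal system whose entries follow $\omega$ through all scales. For an $m\times m$ matrix $S$, let $S_t$ be the matrix obtained by setting to zero all entries outside the leading $t\times t$ block. For $\zeta\in\mathbb R^m$, let $\zeta^k$ be the vector obtained by keeping the coordinates with odd index at most $k$ and setting the others to zero.

**LEMMA 2.1** *Let $c=1$ and $\omega(R)\ge R$, and let $N\ge0$ be an integer with $N+1<\Phi(\varepsilon)/5000$. There exist $m\ge N+2$, a vector $\zeta=(s_1,\dots,s_m)$ with $s_1>\dots>s_m>0$, and a skew-symmetric tridiagonal matrix $S$ such that:*

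(i) *$(I+S)\zeta$ is a multiple of the first coordinate vector, $\|\zeta\|<R$, and $\sum_{t=N+2}^m s_t^2>\varepsilon^2$;*

(ii) *$\|S_t\|\le0.22\,\omega(h)/h$ whenever $2\le t\le m$ and $0<h\le s_{t-1}$;*

(iii) *$\|(S-S_t)\zeta^k\|\le0.22\,\omega(s_t)$ for all $t,k\in\{1,\dots,m\}$.*

*Proof* Put $r_0=R$, and define positive numbers $s_t,r_t$ for $t\ge1$ by

$$s_t^2+\frac{s_t\omega(s_t)}{100}=r_{t-1}^2,\qquad r_t^2=\frac{s_t\omega(s_t)}{100}. \tag{8}$$

Then $r_t^2=r_{t-1}^2-s_t^2$ and $s_t=s(10r_t)$, so both sequences decrease strictly. As $\sum s_t^2\le R^2$, we have $s_t\to0$ and hence $r_t\to0$. Thus $r_t^2=\sum_{i>t}s_i^2$.

For $r\ge r_t$, (7) gives $\kappa(r)\le100\kappa(10r_t)=10^4r_t^2/s_t^2$. Consequently,

$$\int_{r_t}^{r_{t-1}}\kappa(r)\frac{dr}r\le10^4\,\frac{r_t^2}{s_t^2}\cdot\frac12\ln\Big(1+\frac{s_t^2}{r_t^2}\Big)\le5000.$$

Summing over $t\le N+1$ shows that $r_{N+1}>\varepsilon$. Choose $m$ so large that the numbers $\rho_t^2=\sum_{t<i\le m}s_i^2$ satisfy $\rho_{N+1}>\varepsilon$. Note that $\rho_t<r_t$. Define $S$ by

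$$S_{t,t+1}=-S_{t+1,t}=a_t:=\frac{\rho_t^2}{s_ts_{t+1}},\qquad 1\le t<m.$$

For $2\le t\le m$ we have $s_t(S\zeta)_t=\rho_t^2-\rho_{t-1}^2=-s_t^2$. Since $\|\zeta\|=\rho_0<R$, this proves (i).

From $s_t<R\le\omega(R)$ and concavity we get $s_t\le\omega(s_t)$. Hence (8) yields

$$s_{t+1}\le r_t\le0.1\,\omega(s_t),\qquad a_ts_{t+1}\le\frac{r_t^2}{s_t}=0.01\,\omega(s_t),$$

$$a_ts_t\le\frac{r_t^2}{s_{t+1}}=s_{t+1}+\frac{\omega(s_{t+1})}{100}\le0.11\,\omega(s_t).$$

Now (ii) follows from $\|S_t\|\le2\max_{i<t}a_i$ and the monotonicity of $\omega(s)/s$.

In (iii) we may assume that $k$ is odd and $t<m$. The coordinates of $(S-S_t)\zeta^k$ with index below $t$ vanish. Coordinate $t$ is at most $a_ts_{t+1}$ in absolute value. A coordinate $i>t$ equals $-s_i$ if $i$ is even and $i<k$, equals $-a_ks_k$ if $i=k+1$, and is zero otherwise. The second case requires $k\ge t$. The norm is therefore at most

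$$a_ts_{t+1}+r_t+0.11\,\omega(s_t)\le0.22\,\omega(s_t).\qquad\blacksquare$$

From now on $m$ and $S$ are fixed, $X=Y=\mathbb R^n$, and asymptotic notation refers to $n\to\infty$. Put

$$\lambda=\frac n{\ln n},\qquad B=\lceil e^{2\lambda}\rceil,\qquad\eta=(\ln n)^{-1/4},\qquad\tau=\frac1{\ln n}.$$

Consider the rooted tree with levels $1,\dots,m$, in which the root is at level 1 and each node of level less than $m$ has $B$ children.

**LEMMA 2.2** *For all large $n$, one can assign to each node $w$ a unit vector $e(w)$, lying in $X$ at odd levels and in $Y$ at even levels, so that:*

(i) *$|\langle e(w),e(w')\rangle|\le\eta$ for all distinct nodes $w,w'$;*

(ii) *for each node $w$ of level less than $m$ and each $v\in Z$ with $\|v\|\le1$,*

$$\frac1B\sum_{w'\text{ child of }w}\exp\big(\lambda\langle v,e(w')\rangle^2\big)\le4.$$

*Proof* Let $u$ be uniform on the unit sphere of $\mathbb R^n$ and let $\|v\|\le1$. The variable $\langle u,v\rangle$ is symmetric, and its even moments are at most those of a centred Gaussian variable of variance $1/n$. Hence, for large $n$,

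$$\mathbb E\,e^{\lambda\langle u,v\rangle^2}\le(1-2\lambda/n)^{-1/2}\le2,\qquad\mathbb P(|\langle u,v\rangle|>\eta)\le2e^{-n\eta^2/2}. \tag{9}$$

The Hilbert space valued map $\Psi(v)=\big(\sqrt{\lambda^i/i!}\;v^{\otimes2i}\big)_{i\ge0}$ satisfies $\langle\Psi(u),\Psi(v)\rangle=e^{\lambda\langle u,v\rangle^2}$. In particular, $\|\Psi(v)\|^2\le e^\lambda$ on the unit ball. For independent copies $u_1,\dots,u_B$ of $u$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sup_{\|v\|\le1}\Big|\frac1B\sum_ie^{\lambda\langle u_i,v\rangle^2}-\mathbb E\,e^{\lambda\langle u,v\rangle^2}\Big|^2\le e^\lambda\,\mathbb E\Big\|\frac1B\sum_i\Psi(u_i)-\mathbb E\Psi(u)\Big\|^2\le\frac{e^{2\lambda}}B\le1.$$

So, with probability at least $3/4$, the average on the left is at most 4 for all $\|v\|\le1$.

For each node $w$ of level less than $m$, draw an independent Haar-distributed orthogonal matrix $O_w$. Give the children of $w$ the vectors $O_wu_1,\dots,O_wu_B$, placed in the appropriate block. Give the root an independent uniform vector. Then (ii) holds with probability at least $3/4$.

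The vectors of two distinct nodes in the same block are independent and uniform. There are at most $B^{2m}=\exp(O(n/\ln n))$ pairs, whereas $n\eta^2=n/\sqrt{\ln n}$. By (9) and the union bound, (i) holds with probability tending to one. $\blacksquare$

Fix such an assignment. For a path $\pi=(\pi_1,\dots,\pi_m)$ from the root to a leaf, let $U_\pi:\mathbb R^m\to Z$ have columns $e(\pi_1),\dots,e(\pi_m)$. The operator $U_\pi SU_\pi^\top$ is skew-symmetric and maps each block into the other. Hence there is an $n\times n$ matrix $A_\pi$ with

$$U_\pi SU_\pi^\top(x,y)=(A_\pi^\top y,\,-A_\pi x).$$

Our random matrix is

$$A=A_\pi+\tau W, \tag{10}$$

where $\pi$ is a uniform random path and $W$ is independent of $\pi$, with independent centred Gaussian entries of variance $1/n$.

**LEMMA 2.3** *Consider a deterministic procedure that knows $S$ and all the vectors $e(w)$, and that obtains in each round at most $p$ products with $A$ and $p$ products with $A^\top$. Let $v\in Z$, $\|v\|\le1$, be a measurable function of the answers in the first $j\ge0$ rounds. Then, for large $n$,*

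$$\mathbb E\langle v,e(\pi_t)\rangle^2\le C_j\frac{(\ln n)^{3j+1}}n\qquad\text{for } j+2\le t\le m,$$

*where $C_j$ depends only on $j,p,m$ and $S$.*

*Proof* By orthogonalizing and adding queries, we may assume that each round queries $p$ vectors in each block and that all queries are orthonormal. The original answers can be recovered from the new ones.

Let $\mathsf P$ be the joint law of $\pi$ and the answers in the first $j$ rounds. Let $\mathsf Q$ be the corresponding law when $S$ is replaced by $S_{j+1}$ in the definition of $A_\pi$, with the procedure unchanged. Under $\mathsf Q$ the answers depend on the path only through $\pi_1,\dots,\pi_{j+1}$. So for $t\ge j+2$, given the answers and $\pi_{t-1}$, the node $\pi_t$ is uniform among the children of $\pi_{t-1}$.

We use the entropy inequality $\mathbb E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^f$, valid for bounded measurable $f$ [2, Chap. 4]. Together with Lemma 2.2(ii), it gives

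$$\lambda\,\mathbb E_{\mathsf P}\langle v,e(\pi_t)\rangle^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln4. \tag{11}$$

For $j=0$ we have $\mathsf P=\mathsf Q$, and the assertion follows.

Let $j\ge1$. To estimate the divergence, fix $\pi$ and reveal the answers one at a time. Let $V\subset X$ and $V'\subset Y$ be the spans of the queries answered so far. Conditionally on these answers, the block of $W$ from $V^\perp$ to $V'^\perp$ still has independent centred Gaussian entries of variance $1/n$, in any orthonormal bases determined by the answers. This follows by induction from rotation invariance, since a new query exposes one column or one row of that block.

Consider a new query $x\in X$, $x\perp V$. The component $P_{V'}Ax$ is determined by the earlier products with $A^\top$, by the same formula under both laws. Under $\mathsf P$ the remaining component is conditionally Gaussian, with mean $P_{V'^\perp}A_\pi x$ and covariance $(\tau^2/n)P_{V'^\perp}$. Under $\mathsf Q$ the covariance is the same, and the mean differs by at most $\|U_\pi(S-S_{j+1})U_\pi^\top x\|$ in norm. Queries in $Y$ are treated in the same way. The chain rule for the divergence now yields

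$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac n{2\tau^2}\sum_q\mathbb E_{\mathsf P}\|U_\pi(S-S_{j+1})U_\pi^\top q\|^2\le\frac{nm\|S-S_{j+1}\|^2}{2\tau^2}\sum_q\sum_{i=j+1}^m\mathbb E_{\mathsf P}\langle q,e(\pi_i)\rangle^2,$$

where $q$ runs over the $2pj$ queries. The second inequality uses $\|U_\pi\|^2\le m$ and the fact that the first $j$ columns of $S-S_{j+1}$ vanish.

Each $q$ is a function of the answers in the first $j-1$ rounds. By the assertion for $j-1$, each expectation in the last sum is at most $C_{j-1}(\ln n)^{3j-2}/n$. Thus $\mathrm{KL}(\mathsf P\|\mathsf Q)=O((\ln n)^{3j})$, and (11) completes the induction. $\blacksquare$

*Proof of Theorem 2.1* We begin with the lower bound. Multiplying $T$ and $\omega$ by $c$, we may take $c=1$. Suppose that some method of width $p$ succeeds in $N$ rounds, where $N+1<\Phi(\varepsilon)/5000$. Take $m,\zeta,S$ from Lemma 2.1 and $A$ from (10). Define

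$$b=U_\pi(I+S)\zeta,$$

$$K=\Big\{x\in X\ \Big|\ \|x\|\le R,\ \ \|(S-S_t)U_{\pi'}^\top x\|\le\tfrac14\omega(s_t)\ \text{ for all } t \text{ and all paths }\pi'\Big\}.$$

By Lemma 2.1(i), $b$ is a fixed multiple of the root vector. The set $K$ is closed and convex and contains $0$. Neither $b$ nor $K$ depends on $\pi$ or $W$.

Consider (6) with $z^0=0$, and write $M(x,y)=(A^\top y,-Ax)$. Then

$$T(z)=z+Mz-b+N_{K\times Y}(z).$$

This operator is maximal monotone and strongly monotone with constant 1. Thus (A1)–(A4) and (B3) hold, and $G(x,\cdot)$ is monotone.

The event $E=\{\|W\|\le3\}$ has probability tending to one [8]. We check (B2) and (3) on $E$ for large $n$, with all $o(1)$ terms uniform over $E$ and over the paths. If $\pi$ and $\pi'$ have exactly $k$ nodes in common, Lemma 2.2(i) gives

$$U_{\pi'}^\top U_\pi=\operatorname{diag}(\underbrace{1,\dots,1}_{k},0,\dots,0)+o(1). \tag{12}$$

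In particular, $U_\pi^\top U_\pi=I+o(1)$. Put $z^*=(x^*,y^*)=(I+M)^{-1}b$. Since $M$ is skew-symmetric, $\|(I+M)^{-1}\|\le1$, and so

$$\|z^*-U_\pi\zeta\|\le\|(I+M)U_\pi\zeta-b\|\le\|U_\pi S(U_\pi^\top U_\pi-I)\zeta\|+3\tau\|U_\pi\zeta\|=o(1). \tag{13}$$

Hence $\|z^*\|<R$ for large $n$, and $x^*=U_\pi\zeta^m+o(1)$. By (12), $U_{\pi'}^\top x^*=\zeta^k+o(1)$ for every $\pi'$, with $k$ as above. Lemma 2.1(iii) now shows that $x^*\in K$, because $0.22<1/4$. Therefore $Z^*=\{z^*\}$ and (B2) holds.

For (3), let $x,x'\in K$ and $h=\|x-x'\|\in(0,2R]$. Let $t$ be the first index with $s_t\le h$, and take $t=m$ if there is none. Recall that $S_1=0$ and $S_m=S$. By Lemma 2.1(ii) and the definition of $K$,

$$\|S_tU_\pi^\top(x-x')\|\le0.22\,\|U_\pi\|\,\omega(h),\qquad\|(S-S_t)U_\pi^\top(x-x')\|\le\tfrac12\omega(h).$$

Also $h\le2\omega(h)$, because $h\le2R$ and $\omega(R)\ge R$. It follows that, for large $n$,

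$$\|A(x-x')\|\le\big(0.22\|U_\pi\|^2+\tfrac12\|U_\pi\|+6\tau\big)\,\omega(h)\le\omega(h).$$

As $P_K$ is nonexpansive, (3) holds on all of $X$. So on $E$ the problem belongs to $\mathcal P(\omega,1,R)$.

The slices at $(x,y)$ are determined by $A^\top y$ and $AP_K(x)$. Once its seed is fixed, the method is therefore a procedure of the kind considered in Lemma 2.3; we extend it arbitrarily to answers that do not arise within the class. Let $\tilde z$ be the projection of its output onto the ball of radius $R$ about $0$. On $E$ this projection does not increase the distance to $z^*$.

Apply Lemma 2.3 to $\tilde z/R$ and average over the seed. This shows that $\langle\tilde z,e(\pi_t)\rangle\to0$ in probability for $t\ge N+2$. On $E$, relations (12) and (13) give

$$\|U_\pi\|^2\|z^*-\tilde z\|^2\ge\sum_{t=N+2}^m\big(s_t+o(1)-\langle\tilde z,e(\pi_t)\rangle\big)^2.$$

Here $\|U_\pi\|\to1$ and $\sum_{t\ge N+2}s_t^2>\varepsilon^2$. So the probability that $E$ occurs and the method succeeds tends to zero. By assumption it is at least $\mathbb P(E)/2$, which tends to $1/2$. This contradiction proves the lower bound.

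We turn to Algorithm 2.1. Suppose that a stage starts with $\operatorname{dist}(\bar z,Z^*)\le r\le R$. Let $\xi$ be the zero of $T_\mu=T+\mu(\cdot-\bar z)$. Resolvents are firmly nonexpansive, so $\|\xi-\bar z\|\le r$. Since $\mu(\bar z-\xi)\in T(\xi)$, condition (B3) gives $\operatorname{dist}(\xi,Z^*)\le r/4$.

By construction, $z^k-z^{k+1}\in\alpha T_\mu(\hat z^k)$. Put $h=\|\hat x^k-x^k\|$. The strong monotonicity of $T_\mu$ and (3) give

$$\begin{aligned}\|z^{k+1}-\xi\|^2&=\|z^k-\xi\|^2-2\langle z^k-z^{k+1},\hat z^k-\xi\rangle+\|z^{k+1}-\hat z^k\|^2-\|z^k-\hat z^k\|^2\\&\le\|z^k-\xi\|^2-2\alpha\mu\|\hat z^k-\xi\|^2+\alpha^2\omega(h)^2-h^2.\end{aligned}$$

We have $\alpha\,\omega(h)\le\max\{s,h\}$, so the last two terms sum to at most $s^2$. Moreover, $2\alpha\mu=1/(2\kappa(r/8))$ and $\kappa(r/8)s^2=r^2/64$. Summation yields

$$\frac1{\bar k}\sum_{k=1}^{\bar k}\|\hat z^k-\xi\|^2\le2\kappa(r/8)\Big(\frac{r^2}{\bar k}+s^2\Big)\le\frac{r^2}{16}.$$

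The new $\bar z$ is thus within $r/4$ of $\xi$, and within $r/2$ of $Z^*$. This proves that the output is correct.

By (7) and $\kappa\ge1$, a stage uses $2\bar k\le130\kappa(r/8)\le8320\kappa(r)$ rounds. For every stage but the last we have $r/2>\varepsilon$, and $\kappa(r)\ln2$ is at most the part of the integral $\Phi(\varepsilon)$ over $[r/2,r]$. For the last stage, $\kappa(r)\le\kappa(\varepsilon)\le4\kappa(2\varepsilon)\le4\Phi(\varepsilon)/\ln2$. The total is at most $8320\cdot5\,\Phi(\varepsilon)/\ln2<10^5\Phi(\varepsilon)$. $\blacksquare$

*Remark 2.1* The lower bound persists if the same modulus is required of the coupling in the other direction, on $\operatorname{dom}H$. The proof of Lemma 2.1(iii) applies equally to the even coordinates of $\zeta$. We may therefore define $K'\subset Y$ by the same inequalities as $K$ and take $H=N_{K'}$. The argument above then gives $y^*\in K'$ and $\|A^\top(y-y')\|\le\omega(\|y-y'\|)$ on $K'$.

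*Remark 2.2* The dimension of the hard instances depends on $\varepsilon$, $p$ and the class, and we have not tried to keep it small. Theorem 2.1 gives no lower bound in a prescribed dimension, and it does not treat the case $c\,\omega(R)<R$. Algorithm 2.1 needs to know $\omega$, $c$ and $R$.

## 3 SOME SPECIAL CASES

We first evaluate the bound for particular moduli, and then compare it with the performance of HPDM.

### 3.1 Lipschitz, Log-Lipschitz and Hölder Coupling

Assume that $c\,\omega(R)\ge R$. Direct computation from (4) gives the following, as $\varepsilon\to0$.

| $\omega(s)$ near $0$ | $\kappa(r)$ for small $r$ | Order of $N_p(\varepsilon)$ |
|---|---|---|
| $Ls$ | $cL$ | $cL\ln(1/\varepsilon)$ |
| $Ls\ln(1/s)$ | $\sim cL\ln(1/r)$ | $cL\ln^2(1/\varepsilon)$ |
| $Ls^\nu$, with $\nu\in(0,1)$ fixed | $(cL\,r^{\nu-1})^{2/(1+\nu)}$ | $(cL)^{2/(1+\nu)}\varepsilon^{-2(1-\nu)/(1+\nu)}$ |

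The first line agrees with the known order for Lipschitz coupling [22]. No weaker modulus gives a linear rate.

**COROLLARY 3.1** *Let $\omega$ be a modulus with $c\,\omega(R)\ge R$, and let $p\ge1$. Then $N_p(\varepsilon)=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$ if and only if $\sup_{s>0}\omega(s)/s<\infty$.*

*Proof* As $r$ decreases to zero, $\kappa(r)$ increases to $c\sup_{s>0}\omega(s)/s$. The ratio $\Phi(\varepsilon)/\ln(R/\varepsilon)$ has the same limit, finite or not. The assertion follows from Theorem 2.1. $\blacksquare$

### 3.2 Relations with Solodov's Method

Consider Algorithm 2.1 of Ref. [17] with exact proximal steps and the implicit splitting term $G_1^k=G(x^k,\cdot)$. Given $z^k$ and $\alpha_k>0$, it computes

$$\begin{aligned}\hat y^k&=\big(I+\alpha_k(G(x^k,\cdot)+H)\big)^{-1}y^k,&\hat x^k&=\big(I+\alpha_kF(\cdot,\hat y^k)\big)^{-1}x^k,\\ d^k&=z^k-\hat z^k,& v^k&=d^k/\alpha_k+\big(0,\,G(\hat x^k,\hat y^k)-G(x^k,\hat y^k)\big).\end{aligned} \tag{14}$$

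Then $v^k\in T(\hat z^k)$. The stepsize must pass the relative error test

$$\|\alpha_kv^k-d^k\|^2\le\sigma_k\big(\|\alpha_kv^k\|^2+\|d^k\|^2\big). \tag{15}$$

The method stops if $d^k=0$, which happens exactly when $z^k\in Z^*$. Otherwise it sets

$$z^{k+1}=z^k-\theta_k\frac{\langle v^k,d^k\rangle}{\|v^k\|^2}\,v^k. \tag{16}$$

Here $\sigma_k\in[\underline\sigma,\bar\sigma]\subset(0,1)$ and $\theta_k\in[\underline\theta,\bar\theta]\subset(0,2)$. By *backtracking* we mean that $\alpha_k$ is the first of the numbers $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ that passes (15), where $\bar\alpha>0$ is fixed.

**THEOREM 3.1** *Let $0<\nu<1$ and $\ell=(1-\nu)/\nu$.*

(a) *On every problem in $\mathcal P(Ls^\nu,c,R)$, the method (14)–(16) with backtracking is well defined, and $\operatorname{dist}(z^k,Z^*)=O(k^{-1/(2\ell)})$.*

(b) *There is a problem with $X=\mathbb R^2$ and $Z^*=\{0\}$, depending only on $\nu$, that satisfies (A1)–(A4), (B1) with $\omega(s)=s^\nu$, and (B3) with $c=1$ and any $R$, and has the following property. Given $\bar\sigma,\underline\theta,\bar\theta$, there are $r_*,C>0$ such that, for $z^0=(x^0,0)$ with $0<\|x^0\|\le r_*$ and for all stepsizes $\alpha_k>0$ that pass (15),*

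$$\|z^k\|\ge\big(\|z^0\|^{-2\ell}+Ck\big)^{-1/(2\ell)}\qquad\forall k\ge0.$$

*Proof* Put $\beta=1-\bar\sigma$ and $\chi=\underline\theta(2-\bar\theta)\beta^2\in(0,1)$. Write $D_k=\operatorname{dist}(z^k,Z^*)$ and $\Delta_k=\|d^k\|$. The test (15) gives $2\langle\alpha_kv^k,d^k\rangle\ge\beta(\|\alpha_kv^k\|^2+\Delta_k^2)$, and therefore

$$\|\alpha_kv^k\|\le2\Delta_k/\beta,\qquad\langle v^k,d^k\rangle\ge\beta\|v^k\|\Delta_k. \tag{17}$$

It also shows that $v^k\ne0$ when $d^k\ne0$. For every $w\in Z$, (16) yields

$$\|z^{k+1}-w\|^2=\|z^k-w\|^2-\theta_k(2-\theta_k)\frac{\langle v^k,d^k\rangle^2}{\|v^k\|^2}-2\theta_k\frac{\langle v^k,d^k\rangle}{\|v^k\|^2}\langle v^k,\hat z^k-w\rangle. \tag{18}$$

The first subtracted term lies between $\chi\Delta_k^2$ and $\Delta_k^2$. Taking $w=P_{Z^*}(z^k)$ and using monotonicity, we obtain

$$D_{k+1}^2\le D_k^2-\chi\Delta_k^2. \tag{19}$$

We prove (a), writing $c_1,\dots,c_4$ for positive constants independent of $k$. By (19), $D_k\le R$. Suppose that $D_k>0$, and let $d,v$ be given by (14) for a trial stepsize $\alpha$. Then

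$$D_k\le\|d\|+c\|v\|. \tag{20}$$

This follows from (B3) if $\|v\|\le R/c$, and from $D_k\le R$ otherwise.

By (3), $\|\alpha v-d\|\le\alpha L\|d\|^\nu$. If $\alpha$ is rejected, it follows that

$$\alpha L\|d\|^\nu>\sqrt{\underline\sigma}\,\max\{\alpha\|v\|,\|d\|\}.$$

The first entry of the maximum, together with (20) and $D_k\le R$, gives $\|d\|\ge c_1D_k^{1/\nu}$. The second then gives $\alpha\ge c_2D_k^\ell$. So backtracking terminates, with $\alpha_k\ge c_3D_k^\ell$.

For the accepted step, (17) and (20) give $D_k\le(1+2c/(\beta\alpha_k))\Delta_k$, whence $\Delta_k\ge c_4D_k^{1+\ell}$. By (19) and the inequality $(1-u)^{-\ell}\ge1+\ell u$, the quantity $D_k^{-2\ell}$ grows by at least $\ell\chi c_4^2$ in each iteration until a solution is reached. This proves (a).

For (b) we use Assouad's embedding theorem [1]. It provides an integer $m\ge2$, a constant $c_0>0$ and a map $\varphi:\mathbb R^2\to\mathbb R^m$ with

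$$c_0\|x-x'\|^\nu\le\|\varphi(x)-\varphi(x')\|\le\|x-x'\|^\nu\qquad\forall x,x'. \tag{21}$$

Fix a smooth probability density $g$ supported in the unit disc, and put $\varphi_\delta(x)=\int\varphi(x-\delta u)g(u)\,du$ for $\delta\ge0$. For $\delta>0$, the derivatives of the scaled kernel in $x$ and $\delta$ have integral zero and $L^1$-norm $O(1/\delta)$. They are supported in a disc of radius $\delta$. Hence, for some constant $C_1$,

$$\|\partial_x\varphi_\delta\|+\|\partial_\delta\varphi_\delta\|\le C_1\delta^{\nu-1}.$$

Let $\Pi_\delta(x)=\max\{0,1-\delta/\|x\|\}\,x$, with $\Pi_\delta(0)=0$. This map is 1-Lipschitz in $x$ and in $\delta$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle. Put

$$\gamma=\frac{\nu}{2+\ell-\nu}\in(0,\nu),\qquad\Lambda=\frac{C_1+C_1^2/4}{\gamma},\qquad\delta=\delta(y)=\|y\|^{\gamma/\nu}.$$

With $Y=\mathbb R^m$, define

$$F(x,y)=Jx+\|x\|^\ell x,\qquad G(x,y)=\varphi_{\delta}(\Pi_{\delta}(x))+\Lambda\|y\|^{\gamma-1}y,\qquad H=N_{\{0\}},$$

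where $G(x,0)=\varphi(x)$. Then $G$ is continuous and satisfies (3) with $\omega(s)=s^\nu$.

We verify that $F\times G$ is monotone. It is locally Lipschitz where $y\ne0$, and continuously differentiable if in addition $\|x\|\ne\delta$. At such a point $\|\nabla\delta(y)\|\le\delta/\|y\|$, and for all $(\dot x,\dot y)\in Z$ we have

$$\langle\partial_xF\,\dot x,\dot x\rangle\ge\|x\|^\ell\|\dot x\|^2,\qquad\langle\partial_yG\,\dot y,\dot y\rangle\ge(\Lambda\gamma-C_1)\|y\|^{\gamma-1}\|\dot y\|^2=\tfrac14C_1^2\|y\|^{\gamma-1}\|\dot y\|^2.$$

If $\|x\|<\delta$, then $\partial_xG=0$. If $\|x\|>\delta$, then

$$|\langle\partial_xG\,\dot x,\dot y\rangle|\le C_1\delta^{\nu-1}\|\dot x\|\|\dot y\|\le\|x\|^\ell\|\dot x\|^2+\tfrac14C_1^2\delta^{2\nu-2-\ell}\|\dot y\|^2,$$

and $\delta^{2\nu-2-\ell}=\|y\|^{\gamma-1}$ by the choice of $\gamma$. In both cases the Jacobian of $F\times G$ has a nonnegative quadratic form.

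For almost every pair of points of $Z$, the segment joining them avoids $\{y=0\}$, because $m\ge2$. By Fubini's theorem, almost every such segment also meets $\{\|x\|=\delta(y)\}$ in a set of length zero. Integration along these segments gives the monotonicity inequality for almost every pair, and continuity extends it to all pairs. Being continuous and monotone on $Z$, the map $F\times G$ is maximal monotone. Conditions (A1)–(A4) and (B1) follow. Since $\operatorname{dom}T=X\times\{0\}$ and $\|F(x,0)\|\ge\|x\|$, we have $Z^*=\{0\}$, and (B3) holds with $c=1$.

Now run the method from $z^0=(x^0,0)$, where $0<\|x^0\|\le r_*\le1$. By (19), $D_k=\|z^k\|\le r_*$. We have $\hat y^k=0$, and $\|\hat x^k\|\le\|x^k\|\le D_k$ because the resolvent is nonexpansive and fixes $0$. Thus

$$h_k:=\|x^k-\hat x^k\|=\alpha_k\|F(\hat x^k,0)\|\le2\alpha_kD_k.$$

By (14), (17) and (21), $\alpha_kc_0h_k^\nu\le\|\alpha_kv^k-d^k\|\le3\Delta_k/\beta$. Eliminating $\alpha_k$, we obtain

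$$h_k^{1+\nu}\le C_2D_k\Delta_k,\qquad C_2=6/(\beta c_0). \tag{22}$$

Furthermore $\Delta_k^2=h_k^2+\|y^k\|^2$, and (18) with $w=\hat z^k$ gives $\|y^{k+1}\|^2\le(1-\chi)\Delta_k^2$.

Put $C_3=(2C_2/\chi)^{1/\nu}$ and $q=\sqrt{(1-\chi)/(1-\chi/2)}<1$. Take $r_*$ so small that $1-2C_3r_*^\ell\ge q^\nu$. We claim that, for all $k$,

$$D_k>0,\qquad\Delta_k\le C_3D_k^{1/\nu}. \tag{23}$$

Assume (23) for all smaller indices. If $k\ge1$, then $\|z^k-z^{k-1}\|\le2\Delta_{k-1}$ gives $D_k\ge q^\nu D_{k-1}>0$. If $h_k^2\ge\chi\Delta_k^2/2$, which is the case for $k=0$, then (22) gives the bound on $\Delta_k$. Otherwise $(1-\chi/2)\Delta_k^2<\|y^k\|^2\le(1-\chi)\Delta_{k-1}^2$, and so

$$\Delta_k\le q\Delta_{k-1}\le qC_3D_{k-1}^{1/\nu}\le C_3D_k^{1/\nu}.$$

This proves (23).

Finally, $\|v^k\|\ge\|F(\hat x^k,0)\|\ge\|\hat x^k\|$, so that $\langle v^k,\hat z^k\rangle=\|\hat x^k\|^{2+\ell}\le\|v^k\|D_k^{1+\ell}$. Recall that $1+\ell=1/\nu$. Using (18) with $w=0$, and then (23), we get

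$$D_{k+1}^2\ge D_k^2-\Delta_k^2-4\Delta_kD_k^{1+\ell}\ge D_k^2\big(1-C_4D_k^{2\ell}\big),\qquad C_4=C_3^2+4C_3.$$

Decrease $r_*$ so that $C_4r_*^{2\ell}\le1/2$. Since $(1-u)^{-\ell}\le1+\ell2^{\ell+1}u$ on $[0,1/2]$, we conclude that $D_{k+1}^{-2\ell}\le D_k^{-2\ell}+\ell2^{\ell+1}C_4$. This proves (b). $\blacksquare$

Thus the linear rate of Ref. [17] does not extend to continuous $G$, even for a fixed problem and with complete freedom in the choice of accepted stepsizes. Under Hölder coupling, the method (14)–(16) with backtracking needs order $\varepsilon^{-2(1-\nu)/\nu}$ iterations in the worst case, while the optimal order is $\varepsilon^{-2(1-\nu)/(1+\nu)}$. As $\nu\to0$, the first exponent grows without bound and the second stays below 2.

## References

[1] P. Assouad (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, **111**, 429–448.

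[2] S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, Oxford.

[3] G. Chen and M. Teboulle (1994). A proximal-based decomposition method for convex minimization problems. *Mathematical Programming*, **64**, 81–101.

[4] C.D. Dang and G. Lan (2015). On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, **60**, 277–310.

[5] C. Guzmán and A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**, 1–14.

[6] I. Karmarkar, L. O'Carroll and A. Sidford (2025). Solving zero-sum games with fewer matrix-vector products. In: *Proceedings of the 66th IEEE Symposium on Foundations of Computer Science*.

[7] G. Kornowski and O. Shamir (2024, revised 2026). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

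[8] K.R. Davidson and S.J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1, pp. 317–366. North-Holland, Amsterdam.

[9] R. Luo, A. Rodomanov and S.U. Stich (2026). Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.

[10] R.D.C. Monteiro and B.F. Svaiter (2013). Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers. *SIAM Journal on Optimization*, **23**, 475–507.

[11] A.S. Nemirovsky (1992). Information-based complexity of linear operator equations. *Journal of Complexity*, **8**, 153–175.

[12] A. Nemirovski (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, **15**, 229–251.

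[13] Yu. Nesterov (2015). Universal gradient methods for convex optimization problems. *Mathematical Programming*, **152**, 381–404.

[14] Y. Ouyang and Y. Xu (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, **185**, 1–35.

[15] M. Simchowitz (2018). On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.

[16] M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: *Proceedings of the 50th ACM Symposium on Theory of Computing*.

[17] M.V. Solodov (2004). A class of decomposition methods for convex optimization and monotone variational inclusions via the hybrid inexact proximal point framework. *Optimization Methods and Software*, **19**, 557–575.

[18] M.V. Solodov and B.F. Svaiter (2001). A unified framework for some inexact proximal point algorithms. *Numerical Functional Analysis and Optimization*, **22**, 1013–1035.

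[19] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa and A. Titov (2018). Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140.

[20] P. Tseng (1997). Alternating projection-proximal methods for convex programming and variational inequalities. *SIAM Journal on Optimization*, **7**, 951–965.

[21] W. Wu and C. Fang (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

[22] J. Zhang, M. Hong and S. Zhang (2022). On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, **194**, 901–935.

[23] Y. Zhang (2026). Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. arXiv:2606.22392.
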